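\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,enumerate}

\def\K{\mathcal{K}}
\def\Kinf{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\Nc{\mathcal{N}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\mer{\hfill $\circ$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\begin{document}

\begin{frontmatter}

\title{A sharp convergence-rate threshold for the asymptotic stabilization of non-uniformly sampled nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stabilization of a nonlinear plant under sampling and zero-order hold is in general only practical: the state approaches a neighbourhood of the origin whose radius, the residual, depends on the maximum sampling period $T$. We determine which algebraic continuous-time convergence rates guarantee that the residual can be removed, and how large it can be otherwise. Consider a locally Lipschitz, globally asymptotically controllable plant whose nonlinear terms have Lipschitz constant $O(s^b)$ within distance $s$ of the origin. Suppose that, from small initial states, state and input can be driven to zero like $t^{-1/a}$ with overshoot proportional to the initial state. If $a\le b$, then a static, possibly discontinuous, feedback achieves semiglobal asymptotic stability under all sufficiently fast non-uniform sampling. For input-affine plants it achieves semiglobal input-to-state stability with respect to actuation errors. If $a>b$, then a residual $O((\log 1/T)^{-1/(a-b)})$ is achieved. Both statements are sharp over the class. For every $a>b$ we give a four-dimensional plant, polynomial when $a$ and $b$ are positive even integers, that a linear continuous-time feedback stabilizes globally and for which this order cannot be improved by any control law, any choice of sampling instants with average period $T$, or any hold of fixed finite order. For the class of twice continuously differentiable plants, the threshold is the rate $1/t$.
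\end{abstract}

\begin{keyword}
Sampled-data \sep nonlinear systems \sep non-uniform sampling \sep input-to-state stability (ISS) \sep practical stability \sep fundamental limitations.
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The general stabilization results for nonlinear sampled-data systems are of a practical nature. In \cite{CLSS}, every globally asymptotically controllable plant is shown to admit a feedback that, under sufficiently fast sampling, steers a prescribed bounded set into a prescribed neighbourhood of the origin. In the framework of \cite{NTK,NT}, stability of an approximate discrete-time model carries over to the exact model up to a residual term that shrinks with the sampling period. This framework was extended to non-uniform sampling and measurement errors in \cite{VH19}.

For non-uniform sampling, or Varying Sampling Rate (VSR), Vallarella and Haimovich \cite{VH18} distinguish semiglobal practical input-to-state stability (SP-ISS-VSR) from semiglobal input-to-state stability (S-ISS-VSR), in which the residual is absent. They characterize the latter property for a given closed-loop model. The corresponding design questions are whether the exact model of a given plant can be made to have the stronger property by some control law and, if not, how small the residual can be made.

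Two broad classes of plants are known to admit a zero residual. The first consists of plants having a Lipschitz feedback that stabilizes globally and is locally \emph{exponentially} stabilizing; see \cite{Lin,Pro} and, for the VSR properties, \cite{VCH,VH22}. The second consists of asymptotically controllable \emph{homogeneous} plants satisfying a Lipschitz condition \cite{Gru99,Gru00}. Other sufficient conditions require a Lyapunov function obeying additional inequalities, or a chain of reachable sets \cite{KK,PM}. In \cite{Tsi}, asymptotic stabilization is obtained by allowing arbitrary time-varying inputs between samples. On the negative side, it has long been recognized that faster sampling may be needed near the origin \cite{CLSS,Gru99}, and \cite{VH22} points out that emulation of a non-exponentially stabilizing feedback need not be asymptotically stabilizing. Failure of emulation, however, leaves room for redesign, for higher-order holds and for event-triggered sampling.

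This paper answers both design questions in the worst case over classes of plants described by two exponents (Definition~\ref{def:type}). The exponent $a$ says that small states can be driven to zero in continuous time like $t^{-1/a}$, with proportional overshoot and control effort; $a=0$ stands for exponential decay. The exponent $b$ says that the nonlinear terms vanish to order $b+1$. The plant is assumed locally Lipschitz and globally asymptotically controllable, but no stabilizing feedback or Lyapunov function is assumed. We show that the worst-case optimal residual under sampling periods bounded by $T$ is
\begin{equation}
\label{eq:law}
0\quad\text{if } a\le b,\qquad\qquad \text{of order }\big(\log(1/T)\big)^{-1/(a-b)}\quad\text{if } a>b .
\end{equation}
The upper bound is Theorem~\ref{thm:upper}. It is attained by a static, possibly discontinuous, law that needs no knowledge of the sampling periods, and it allows actuation errors when the plant is input-affine. Exponentially stabilizable plants and, with suitable weights, homogeneous plants fall under $a=b$. For twice continuously differentiable plants, the theorem replaces exponential decay by decay like $1/t$.

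The lower bound is Theorem~\ref{thm:lower}. One instance is the polynomial plant
\begin{equation}
\label{eq:poly}
\begin{aligned}
\dot z&=|z|^2\big((\ii-\eps)(|z|^2+w^2)+w^2\big)z,\qquad z=z_1+\ii z_2,\quad \eps=1/2500,\\
\dot w&=(z_1^2-3z_2^2-3w^2)w+y^4,\\
\dot y&=u-z_1 .
\end{aligned}
\end{equation}
The feedback $u=z_1-4y$ stabilizes \eqref{eq:poly} globally, with decay $t^{-1/4}$. Nevertheless, if $z(0)\ne0$, then eventually confining the state to a small ball of radius $R$ requires an average sampling rate of at least $\exp(c/R^2)$. This holds however the input values and sampling instants are chosen, and for a hold of any fixed order, on which $c>0$ depends. We know of no earlier lower bound of this kind.

The proofs use several existing ideas. The feedback rests on extremal aiming \cite{KS}, in the inf-convolution form of \cite{CLSS}. Actuation errors are dominated by additional control effort, as in \cite{MRS}, and local laws are combined by priority, as in \cite{AB,KK}. What is added is aiming in a metric that degenerates near the origin. This makes a single sampling bound valid at all scales, although the time spent at each scale is unbounded. The lower bound exploits the sensitivity of delayed loss of stability to small perturbations \cite{Nei,BER}. The perturbation enters through a sign-definite term, as in obstructions to local controllability \cite{BM}.

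Section~\ref{sec:prelim} formulates the problem and defines the classes of plants. Section~\ref{sec:main} contains the two theorems. Section~\ref{sec:example} gives an example with one plant on each side of the threshold $1/t$, and Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendices.

\textbf{Notation:}
The classes $\K$, $\Kinf$ and $\KL$ have their usual meaning, and $|\cdot|$ is the Euclidean norm. As in \cite{VH18}, $\Phi(T)$ is the set of sequences $\{T_i\}_{i\ge0}$ with all terms in $(0,T)$. A supremum over the empty set is $0$, and $s_+:=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from one occurrence to the next. We write
\[
\beta_a(s,t):=s\,(1+s^at)^{-1/a}\quad(a>0),\qquad \beta_0(s,t):=se^{-t}.
\]

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem statement}

The plant is
\begin{equation}
\label{eq:plant}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m,
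\end{equation}
with $f$ locally Lipschitz and $f(0,0)=0$. It is input-affine if $f(x,\cdot)$ is affine for every $x$. The sampling instants are $t_0=0$, $t_{k+1}=t_k+T_k$, and $x_k:=x(t_k)$. A control law $U$ is applied through a zero-order hold,
\begin{equation}
\label{eq:zoh}
u(t)=U(x_k,T_k)+e_k,\qquad t\in[t_k,t_{k+1}),
\end{equation}
where $e_k$ is an actuation error. \emph{If the plant is not input-affine, we take $e_k=0$ throughout.} The exact discrete-time model is the map $(x_k,e_k,T_k)\mapsto x_{k+1}$ defined by \eqref{eq:plant}--\eqref{eq:zoh}.

The lower bound will apply to many more inputs than \eqref{eq:zoh}.

\begin{definition}
Let $P$ be a nonzero real polynomial and let $0=t_0<t_1<\cdots$ with $t_k\to\infty$. A scalar input $u$ is \emph{$P$-held} on $\{t_k\}$ if $P(d/dt)u=0$ on every interval $(t_k,t_{k+1})$. We denote by $\Nc(t)$ the number of sampling instants in $[0,t]$.
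\end{definition}

A hold of order $l$ corresponds to $P(s)=s^{l+1}$. Such a hold followed by a finite-dimensional linear time-invariant filter is also covered. The definition does not restrict how the input and the instants are selected, so it includes dynamic, event-triggered and even noncausal controllers.

\subsection{Stability properties and classes of plants}

\begin{definition}[\cite{VH18}]
\label{def:stab}
The exact model is \emph{SP-ISS-VSR} if there exist $\beta\in\KL$ and $\gamma\in\Kinf$ such that to all $M,E\ge0$ and $R>0$ there corresponds $T^\star>0$ for which
\begin{equation}
\label{eq:spiss}
|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{i<k}|e_i|\Big)+R
\end{equation}
whenever $k\ge0$, $\{T_i\}\in\Phi(T^\star)$, $|x_0|\le M$ and $\sup_i|e_i|\le E$. It is \emph{S-ISS-VSR} if the same is true with $R=0$.
\end{definition}

In the absence of errors, S-ISS-VSR is called semiglobal stability under VSR (SS-VSR) \cite{VH22}.

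To include homogeneous plants, we assign positive weights $\nu_i$ to the states and $\nu_i'$ to the inputs, and define
\[
\Delta_sx:=(s^{\nu_i}x_i)_{i},\qquad [x]:=\max_i|x_i|^{1/\nu_i},\qquad \B(s):=\{x:[x]\le s\},
\]
where $x_i$ here denotes a component. For inputs, $\Delta_su$ and $[u]$ are defined in the same way using $\nu'_i$. The main case is that of \emph{unit weights}, in which $\Delta_sx=sx$ and $[x]$ is the maximum norm. The map $\Delta_s^{-1}$ takes trajectories of \eqref{eq:plant}, without change of time, to trajectories of
\[
f_s(x,u):=\Delta_s^{-1}f(\Delta_sx,\Delta_su).
\]

\begin{definition}
\label{def:type}
Let $a,b\ge0$. The plant \eqref{eq:plant} is \emph{of type $(a,b)$}, for given weights, if the following hold.
\begin{enumerate}[i)]
\item There exist $\bar\beta\in\KL$ and a nondecreasing function $\bar\sigma$ such that, for every $x_0$, some measurable input gives $[x(t)]\le\bar\beta([x_0],t)$ and $[u(t)]\le\bar\sigma([x_0])$ for all $t\ge0$.
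\item There exist $c,C,s_0>0$ such that, for every $x_0\in\B(s_0)$, some measurable input gives
\[
\max\{[x(t)],[u(t)]\}\le C\beta_a([x_0],ct)\qquad\text{for all } t\ge0 .
\]
\item There exist matrices $A,B$ such that the maps
\[
N_s(x,u):=s^{-b}\big(f_s(x,u)-Ax-Bu\big),\qquad 0<s\le1,
\]
are Lipschitz on each bounded set, with a constant independent of $s$.
\end{enumerate}
\end{definition}

\begin{remark}
\label{rem:type}
Condition i) is global asymptotic controllability. With unit weights, iii) always holds for $b=0$. It holds for $b=1$ if $f$ is $C^2$, and for $b=2$ if $f$ is $C^3$ and has no quadratic terms. A plant that is globally asymptotically and locally exponentially stabilized by a locally Lipschitz feedback vanishing at the origin is of type $(0,0)$. If $f_s=s^df$ with $d\ge0$ and i) holds, then the plant is of type $(d,d)$: take $A=0$, $B=0$, and concatenate rescaled copies of inputs that steer $\B(1)$ into $\B(1/2)$.
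\end{remark}

\section{Main Results}
\label{sec:main}

We first state two lemmas, whose proofs are given in \ref{app:split} and \ref{app:scale}. The first shows that the part of $(A,B)$ that cannot be stabilized is neutral.

\begin{lemma}
\label{lem:split}
Let the plant be of type $(a,b)$ with $b>0$. In suitable linear coordinates $x=(y,w)\in\R^{n_1}\times\R^{n_2}$, where $n_1$ or $n_2$ may be zero,
\[
Ax+Bu=(A_1y+A_{12}w+B_1u,\;A_2w),
\]
and there exist a matrix $K$ and $\lambda\in(0,1]$ such that
\begin{equation}
\label{eq:split}
A_2^{\top}=-A_2,\qquad \langle y,(A_1+B_1K)y\rangle\le-\lambda|y|^2\quad\text{for all } y .
\end{equation}
\end{lemma}

The second lemma solves the problem at a single scale. Its essential feature is that the admissible sampling period depends on the size $\mu$ of the nonlinearity and on the steering time $\tau$ only through the product $\mu\tau$.

\begin{lemma}
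\label{lem:scale}
Fix matrices satisfying \eqref{eq:split}, a positive function $L(\cdot)$, and numbers $0<\epsilon\le1\le\rho$. There exist $\mu_0,c_0,\Lambda,\bar\rho>0$, with $\mu_0=1$ if $n_1=0$, that have the following property. Let $0<\mu\le\mu_0$ and $\tau>0$, and consider
\begin{equation}
\label{eq:g}
\dot x=g(x,u):=(A_1y+A_{12}w+B_1u,\;A_2w)+\mu N(x,u),
\end{equation}
where $N(0,0)=0$ and, for each $r$, $N$ is $L(r)$-Lipschitz on $\{|x|\le r,|u|\le r\}$. Let $X$ be a set from each point of which there starts a trajectory with $|x(t)|,|u(t)|\le\rho$ for $t\ge0$ and $|x(t)|\le\epsilon$ for $t\ge\tau$. Let $\E:=\{e:|e|\le\rho\}$ if $g$ is input-affine, and $\E:=\{0\}$ otherwise. Then there exist a set $\Omega$ and maps $\kappa$, $H$ with
\[
X\subset\Omega\subset\{|x|\le\bar\rho\},\qquad \kappa:\Omega\to\{|u|\le\bar\rho\},\qquad H:\Omega\to[0,\Lambda\tau],
\]
such that, for all $x\in\Omega$ with $|x|\ge3\epsilon$ and all $e\in\E$, the solution from $x$ under the constant input $\kappa(x)+e$ satisfies
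\[
x(t)\in\Omega\quad\text{and}\quad H(x(t))\le H(x)-t\qquad\text{for } 0\le t\le c_0e^{-\Lambda\mu\tau}.
\]
\end{lemma}

Theorem~\ref{thm:upper} gives the upper bound in \eqref{eq:law}, including the behaviour between samples.

\begin{theorem}
\label{thm:upper}
Let the plant be of type $(a,b)$. There exist a locally bounded law $U(x)$, independent of the sampling periods, $\beta\in\KL$, $\gamma\in\Kinf$ and $C>0$ with the following property. For all $M,E\ge0$ there exists $T^\star\in(0,1)$ such that, if $T\le T^\star$, $\{T_i\}\in\Phi(T)$, $[x_0]\le M$ and $\sup_i[e_i]\le E$ (with $e_i=0$ unless the plant is input-affine), then the solution of \eqref{eq:plant}--\eqref{eq:zoh} exists for $0\le t<\sum_iT_i$ and satisfies
\begin{equation}
\label{eq:upper}
[x(t)]\le\beta([x_0],t)+\gamma\Big(\sup_{i:\,t_i<t}[e_i]\Big)+R(T),
\end{equation}
where
\[
R(T):=\begin{cases}0,& a\le b,\\ C\big(\log(1/T)\big)^{-1/(a-b)},& a>b.\end{cases}
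\]
For small $s$ and $x$, moreover, $\beta(s,t)\le C\beta_a(s,ct)$, $\gamma(s)\le Cs$ and $[U(x)]\le C[x]$. In particular, if $a\le b$, then the exact model is SS-VSR, and it is S-ISS-VSR with respect to actuation errors when the plant is input-affine.
\end{theorem}

\begin{proof}
We construct one law for each dyadic scale and then combine these laws.

\begin{claim}
\label{clm:scales}
For each $j\in\Z$ there exist a set $\Omega_j$, maps $U_j,H_j$ on $\Omega_j$, and positive numbers $S_j,\Theta_j,\hat T_j$, with $S_j$ nondecreasing in $j$, such that:
\begin{enumerate}[(P1)]
\item $\B(2^j)\subset\Omega_j\subset\B(S_j)$, $[U_j]\le S_j$ and $0\le H_j\le\Theta_j$.
\item If $x\in\Omega_j\setminus\B(2^{j-1})$, $[e]\le2^j$ and $0\le t\le\hat T_j$, then the solution from $x$ under the input $U_j(x)+e$ satisfies $x(t)\in\Omega_j$ and $H_j(x(t))\le H_j(x)-t$.
\item For some $j_0\le0$ and all $j\le j_0$,
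\[
S_j=C2^j,\qquad \Theta_j=C2^{-aj},\qquad \hat T_j=c\exp\big(-C2^{(b-a)j}\big).
\]
\end{enumerate}
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:scales}:}
Put $s=2^j$. We apply Lemma~\ref{lem:scale} to $g=f_s$ and $X=\B(1)$, with $\epsilon$ such that $\{|x|<3\epsilon\}\subset\B(1/2)$ and with $\rho\ge\sqrt m$, so that $[e]\le1$ implies $|e|\le\rho$. Transforming back by $\Delta_s$ gives (P1) and (P2).

For small $s$ and $b>0$, use the coordinates of Lemma~\ref{lem:split}, $N=N_s$ and $\mu=s^b$. For $b=0$, use $n_1=0$, $A_2=0$, $N=f_s$ and $\mu=1=s^b$. By iii), $L(\cdot)$ is independent of $s$. By ii), the rescaled trajectories from $\B(1)$ can be chosen so that
\[
\max\{[x(t)],[u(t)]\}\le C\beta_a(1,cs^at).
\]
Hence $\rho$ can be taken independent of $s$, and $\tau=Cs^{-a}$. For small $s$ we have $\mu\le\mu_0$ and $\mu\tau=Cs^{b-a}$, which gives (P3).

For each $j>j_0$, use $n_1=0$, $A_2=0$, $N=f_s$ and $\mu=1$, with $\rho$ and $\tau$ supplied by i). Enlarge the corresponding $S_j$ to make the sequence nondecreasing. \mer

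For $x\ne0$ define
\[
\iota(x):=\min\{j:x\in\Omega_j\},\qquad U(x):=U_{\iota(x)}(x).
\]
The minimum exists by (P1) and (P3). Put $U(0):=0$, $\iota(0):=-\infty$ and $S_{-\infty}:=0$. For $x\neq0$ we have $x\notin\Omega_{\iota(x)-1}$, and so
\begin{equation}
\label{eq:iota}
2^{\iota(x)-1}<[x]\le S_{\iota(x)}.
\end{equation}
Thus $U$ is locally bounded and $[U(x)]\le C[x]$ near the origin.

Given $M,E$, fix $J$ with $2^J\ge\max\{M,E,1\}$. By iii) and continuity, $f_s$ is bounded on bounded sets, uniformly for $0<s\le S_J$. Hence there exists $\bar T>0$ such that, for all these $s$, a solution starting in $\B(s)$ under a constant input $u+e$ with $[u],[e]\le s$ remains in $\B(2s)$ during the time $\bar T$. For $\ell\in\Z$ put $\ell^+:=\lceil\log_2(2S_\ell)\rceil>\ell$. For $s>0$ define
\[
\tilde\beta(s,t):=\max\{S_j:\ j\le i,\ \Theta_j+\dots+\Theta_i\ge t\},\qquad i=\lceil\log_2s\rceil,
\]
and put $\tilde\beta(0,t):=0$. The set is nonempty by (P3).

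\begin{claim}
\label{clm:patch}
Let $[x_0]\le M$, $\{T_i\}\in\Phi(T)$ and $\ell\le J$. Suppose that $\sup_i[e_i]\le2^\ell$, $T\le\bar T$, and $T\le\hat T_j$ for $\ell\le j\le J^+$. Then the solution exists on every sampling interval and
\[
[x(t)]\le\max\{\tilde\beta([x_0],t),\,S_{\ell^+}\}.
\]
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:patch}:}
Write $\iota_k:=\iota(x_k)$, so that $\iota_0\le J$, and let $t\in[t_k,t_{k+1}]$. If $\ell\le\iota_k\le J^+$, then \eqref{eq:iota} and (P2) give $x(t)\in\Omega_{\iota_k}$. If $\iota_k<\ell$, then $[x_k]$, $[U(x_k)]$ and $[e_k]$ are at most $S_\ell$, so that $x(t)\in\B(2S_\ell)\subset\Omega_{\ell^+}$. By induction, the solution exists, $\iota_k\le J^+$ for all $k$, and
\[
\iota_{k+1}\le\max\{\iota_k,\ell^+\},\qquad [x(t)]\le\max\{S_{\iota_k},S_{\ell^+}\}.
\]
It remains to consider $\iota_k>\ell^+$. In this case $\iota_0\ge\iota_1\ge\dots\ge\iota_k$. Among these steps, those with a given index $j$ are consecutive, and by (P1) and (P2) their total duration is at most $\Theta_j$. Therefore $t\le\Theta_{\iota_k}+\dots+\Theta_{\iota_0}$. Since $\iota_0\le\lceil\log_2[x_0]\rceil$, it follows that $S_{\iota_k}\le\tilde\beta([x_0],t)$. \mer

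The function $\tilde\beta$ is nondecreasing in $s$, nonincreasing in $t$, and tends to zero as $s\to0$ and as $t\to\infty$. Every such function is bounded above by some $\hat\beta\in\KL$ \cite[Lemma~15]{AS}. For $i\le j_0$, the sum $\Theta_j+\dots+\Theta_i$ is at most $C2^{-aj}$ if $a>0$, and at most $C(i-j+1)$ if $a=0$. In both cases, there exists $s_1>0$ such that $\tilde\beta(s,t)\le C\beta_a(s,ct)$ for $s\le2s_1$. Define
\[
\beta(s,t):=C\beta_a(s,ct)+\min\{1,(s/s_1-1)_+\}\,\hat\beta(s,t)\ \ge\ \tilde\beta(s,t).
\]
By (P3), $S_{\ell^+}\le C2^\ell$ for all sufficiently negative $\ell$. Hence there exists $\gamma\in\Kinf$, linear near zero, with $S_{\ell^+}\le\gamma(2^{\ell-1})$ for all $\ell$. Neither $\beta$ nor $\gamma$ depends on $M$ or $E$.

With $c,C$ as in (P3), put $r(T):=0$ if $a\le b$, and $r(T):=(2C/\log(1/T))^{1/(a-b)}$ if $a>b$. If $j\le j_0$ and $2^j\ge r(T)$, then $\hat T_j\ge ce^{-C}$ in the first case and $\hat T_j\ge c\sqrt T$ in the second. Only finitely many $j$ lie between $j_0$ and $J^+$. We can therefore choose $T^\star<\min\{1,\bar T\}$ so that, for every $T\le T^\star$, the number $r(T)$ is at most $1$ and lies in the interval where $\gamma$ is linear, and
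\[
T\le\hat T_j\qquad\text{for all } j\le J^+\text{ with } 2^j\ge r(T).
\]
Claim~\ref{clm:patch} then applies to every $\ell\le J$ with $2^\ell\ge d:=\max\{\sup_i[e_i],r(T)\}$. Take the least such $\ell$ if $d>0$, and let $\ell\to-\infty$ if $d=0$. This gives $[x(t)]\le\beta([x_0],t)+\gamma(d)$. The errors $e_i$ with $t_i\ge t$ do not affect $x(t)$ and may be replaced by zero, so \eqref{eq:upper} follows. The last assertion holds because $[\cdot]$ and $|\cdot|$ are bounded by $\Kinf$ functions of each other.
\end{proof}

We next show that neither the condition $a\le b$ nor the order of $R(T)$ can be improved. Given $a>b\ge0$, put
\[
p:=a-b,\qquad \eps:=\min\{1/2500,\,1/(10p)\},
\]
and let $q\ge b+1$ be an even integer. For $x=(z_1,z_2,w,y)\in\R^4$, write $z=z_1+\ii z_2$ and $\varrho:=(|z|^2+w^2)^{1/2}$. Consider the input-affine plant
\begin{equation}
\label{eq:bad}
\begin{aligned}
\dot z&=|z|^p\varrho^{b-2}\big((\ii-\eps)\varrho^2+w^2\big)z,\\
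\dot w&=\varrho^{b-2}\big(4z_1^2-3\varrho^2\big)w+y^q,\\
\dot y&=u-z_1,
\end{aligned}
\end{equation}
where the terms containing $\varrho$ are zero at $\varrho=0$. This plant is polynomial when $a$ and $b$ are positive even integers. The choice $(a,b,q)=(4,2,4)$ gives \eqref{eq:poly}.

The mechanism is the following. The variable $z$ rotates slowly and makes the equation for $w$ alternately stable and unstable, with stability prevailing. If $y\equiv0$, then $w$ enters each unstable phase too small to recover. A held input cannot follow $z_1$ exactly, so the term $y^q$ replenishes $w$. The unstable phase amplifies this contribution by $\exp(c|z|^{-p})$, and a large $w$ pushes $z$ outwards.

\begin{theorem}
\label{thm:lower}
Let $a>b\ge0$ and consider the plant \eqref{eq:bad}.
\begin{enumerate}
\item Under the continuous-time feedback $u=z_1-4y$, the origin is globally asymptotically stable and $|x(t)|\le C\beta_a(|x_0|,ct)$ for small $x_0$. The plant is of type $(a,b)$ for unit weights.
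\item For every nonzero real polynomial $P$ there exist $c,R_0>0$ with the following property. Let $0<R\le R_0$, and let $x(\cdot)$ be a solution on $[0,\infty)$ under a $P$-held input, with $z(0)\ne0$. If $|x(t)|\le R$ for all large $t$, then
\begin{equation}
\label{eq:lower}
\liminf_{t\to\infty}\frac{\Nc(t)}{t}\ \ge\ \exp\big(cR^{-(a-b)}\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The terms of \eqref{eq:bad} containing $\varrho$ are $C^1$ for $(z,w)\ne0$ and positively homogeneous of degrees $a+1$ and $b+1$. Together with $q\ge b+1$, this shows that the plant is locally Lipschitz and satisfies iii) of Definition~\ref{def:type}.

Along a solution, $z$ is either identically zero or never zero. In the latter case write $z=re^{\ii\varphi}$ with $\varphi$ continuous, and put $\xi:=w/\varrho$. Then
\begin{equation}
\label{eq:polar}
\dot\varphi=r^p\varrho^b\ge r^a,\qquad \frac{d\log r}{d\varphi}=\xi^2-\eps,\qquad \dot w=\Gamma w+y^q,
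\end{equation}
where
\[
\Gamma:=\varrho^{b-2}(4z_1^2-3\varrho^2)=\varrho^b\big(2\cos2\varphi-1-4\xi^2\cos^2\varphi\big).
\]
We use the first expression for $\Gamma$ also when $z=0$, with $\Gamma:=0$ at $\varrho=0$. Note that $\varrho^b\,dt=r^{-p}\,d\varphi$. Define
\[
\Psi:=r^{-p}(1-\sin2\varphi)\ge0 .
\]
By \eqref{eq:polar}, $\dot\Psi\le\varrho^b(-2\cos2\varphi+2p\eps)$. Hence, for every input,
\begin{equation}
\label{eq:Psi}
\Gamma+\dot\Psi\le-\tfrac12\varrho^b .
\end{equation}
Differential inequalities below are understood to hold almost everywhere.

\smallskip
\noindent(Item 1) Let $u=z_1-4y$, so that $\dot y=-4y$.

\begin{claim}
\label{clm:local}
If $3e^{12}|x_0|<1$, then $|x(t)|\le3e^{12}\beta_a(|x_0|,a\eps t)$ for all $t\ge0$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:local}:}
We may assume $x_0\neq0$. By continuation, it suffices to prove the bound for as long as $|x|\le1$. Then $-3\le\Gamma\le1$, and $v:=|w|+|y|$ satisfies
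\begin{equation}
\label{eq:v}
\dot v\le\Gamma|w|-3|y|\le\Gamma v .
\end{equation}
Suppose that $v\ge2r$. If $|w|\ge|y|$, then $|w|\ge v/2\ge r$, whence $\Gamma\le-\varrho^b$ and $\varrho\ge v/2$. If $|w|<|y|$, then $\dot v\le|w|-3|y|\le-v$. In both cases
\begin{equation}
\label{eq:outer}
\dot v\le-\max\{\varrho,v/2\}^b\,v .
\end{equation}
Since $\dot r\ge-\varrho^br$, the cone $\{v\le2r\}$ is forward invariant. Let $t'\in[0,\infty]$ be the first time at which the solution is in this cone, and define the continuous function
\[
\bar r(t):=\begin{cases}v(t)/2,& t<t',\\ r(t')\,e^{-\eps(\varphi(t)-\varphi(t'))},& t\ge t'.\end{cases}
\]
For $t\ge t'$, \eqref{eq:polar} gives $r=\bar r\exp\int_{\varphi(t')}^{\varphi(t)}\xi^2d\varphi\ge\bar r$. By \eqref{eq:polar} and \eqref{eq:outer}, $\dot{\bar r}\le-\eps\bar r^{a+1}$ both before and after $t'$. Since $\bar r(0)\le|x_0|$, we obtain $\bar r(t)\le\beta_a(|x_0|,a\eps t)$. Also, $|x|\le3\bar r$ before $t'$ and $|x|\le3r$ after $t'$. It thus remains to show that the integral of $\xi^2d\varphi$ from $t'$ onwards is at most $12$.

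Let $t''\ge t'$ be the first time at which $\Psi=0$. Up to $t''$, the angle $\varphi$ increases by less than $\pi$, and $\xi^2\le1$. For $t\ge t''$ put $\alpha:=\varphi(t)-\varphi(t'')$. By \eqref{eq:Psi}, \eqref{eq:v} and $r^{-p}\ge1$,
\[
v(t)\le v(t)e^{\Psi(t)}\le2r(t'')e^{-\alpha/2},\qquad\text{while}\qquad r(t)\ge r(t'')e^{-\eps\alpha}.
\]
Hence $|\xi|\le v/r\le2e^{-\alpha/4}$, and the integral is at most $\pi+8<12$. \mer

\begin{claim}
\label{clm:global}
Every solution exists for all $t\ge0$ and satisfies $\liminf_{t\to\infty}|x(t)|=0$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:global}:}
If $z\equiv0$, then $\dot w=-3|w|^bw+y^q$ and $x(t)\to0$. Otherwise fix $\sigma>0$ and define
\[
\Pi:=\{r<\sigma,\ |w|<3\sigma\},\qquad \Psi_\sigma:=\max\{r,\sigma\}^{-p}(1-\sin2\varphi)\in[0,2\sigma^{-p}].
\]
Where $r\ge\sigma$, we have $\Psi_\sigma=\Psi$. Where $r<\sigma$ and $|w|\ge3\sigma$, we have $\Gamma\le-\frac{13}{5}\varrho^b$ and $\dot\Psi_\sigma\le2\varrho^b$. Thus \eqref{eq:Psi} holds for $\Psi_\sigma$ outside $\Pi$, and there $V:=|w|e^{\Psi_\sigma}$ satisfies
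\[
\dot V\le-\tfrac12\sigma^bV+e^{2\sigma^{-p}}y^q .
\]
Since $V$ is bounded on $\Pi$ and $y$ decays exponentially, $w$ is bounded. So is $r$, because $\dot r<0$ when $\eps r^2>w^2$. The solution therefore exists for all $t\ge0$. If it stayed outside $\Pi$ for all large $t$, then $w\to0$. Eventually both $r\ge\sigma$ and $\dot r\le-\frac{\eps}{2}\sigma^{a+1}$ would hold, which is impossible. Hence $\liminf|x(t)|\le4\sigma$, and $\sigma$ is arbitrary. \mer

By Claims~\ref{clm:local} and~\ref{clm:global}, the origin is stable and globally attractive. For a locally Lipschitz autonomous equation, this yields a $\KL$ bound. Since the feedback is linear, i) and ii) of Definition~\ref{def:type} follow.

\smallskip
\noindent(Item 2) From now on, the constants $c$, $C$ and $R_0\le1$ depend only on the plant and on $P$. By \eqref{eq:polar}, $r$ is bounded away from zero while $\varphi$ is bounded, and therefore $\varphi\to\infty$. Let $\tau_j$ be the time at which $\varphi=j\pi$, and put $r_j:=r(\tau_j)$. Since $q$ is even, the half-space $\{w\ge0\}$ is forward invariant. Hence we can fix $j_0$ such that, on $[\tau_{j_0-1},\infty)$, we have $|x|\le R$ and either $w\ge0$ throughout or $w<0$ throughout.

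Call $j\ge j_0$ \emph{quiet} if $\int_{j\pi}^{(j+1)\pi}\xi^2d\varphi<2\pi\eps$. By \eqref{eq:polar},
\begin{equation}
\label{eq:rj}
r_{j+1}\ge e^{-\pi\eps}r_j\ \text{ for all } j,\qquad r_{j+1}\ge e^{\pi\eps}r_j\ \text{ if $j$ is not quiet}.
\end{equation}
If $j$ is quiet, then $e^{2\pi\eps p}\le2$ gives
\begin{equation}
\label{eq:comp}
\tfrac12r_j^{-p}\le r^{-p}\le2r_j^{-p}\qquad\text{on }[\tau_j,\tau_{j+1}].
\end{equation}
Let $I_j$ be the time interval on which $j\pi\le\varphi\le j\pi+\frac16$, and put $\delta_j:=\exp(-r_j^{-p}/50)$.

\begin{claim}
\label{clm:tiny}
If $j$ is quiet, then $|w|\le\delta_j$ on $I_j$ and $\int_{I_j}y^q\,dt\le\delta_j$.
\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:tiny}:}
Suppose first that $w\ge0$. Let $t^*$ be the time at which $\varphi=j\pi+\frac13$. On $[\tau_j,t^*]$ we have $2\cos2\varphi-1\ge\frac12$. For $t\in I_j$, \eqref{eq:comp} therefore gives
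\[
\int_t^{t^*}\Gamma\,dt\ \ge\ \int_{\varphi(t)}^{j\pi+1/3}r^{-p}\big(\tfrac12-4\xi^2\big)\,d\varphi\ \ge\ \Big(\frac1{24}-16\pi\eps\Big)r_j^{-p}\ \ge\ \frac{r_j^{-p}}{50}.
\]
All terms in the variation-of-constants formula for $w$ are nonnegative. Hence $w(t^*)\ge w(t)/\delta_j$ for $t\in I_j$, and $w(t^*)\ge\delta_j^{-1}\int_{I_j}y^q\,dt$. Both bounds follow from $w(t^*)\le1$.

Suppose next that $w<0$. By \eqref{eq:Psi}, $V:=|w|e^\Psi$ satisfies $\dot V\le-\frac12\varrho^bV-y^q$. At $\varphi=j\pi-\frac{3\pi}4$ we have $\Psi=0$ and $V\le1$. From then until $\tau_j$ we have $r\le e^{\pi\eps}r_j$, so that $r^{-p}\ge\frac12r_j^{-p}$. Thus $V(\tau_j)\le\exp(-\frac{3\pi}{16}r_j^{-p})\le\delta_j$. Integrating $\dot V\le-y^q$ over $I_j$ gives both bounds. \mer

\begin{claim}
\label{clm:count}
If $R_0$ is small enough and $j$ is quiet, then $I_j$ contains at least $c\,r_j^{-a}\exp(c\,r_j^{-p})$ sampling instants.
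\end{claim}
\noindent\emph{Proof of Claim~\ref{clm:count}:}
Take $R_0$ so small that $\delta_j\le r_j$. On $I_j$, both $r$ and $\varrho$ are then within constant factors of $r_j$. By \eqref{eq:polar}, the length of $I_j$ lies between $\sigma_0r_j^{-a}$ and $Cr_j^{-a}$ for some constant $\sigma_0>0$. By Claim~\ref{clm:tiny},
\[
\dot z=(\ii-\eps)|z|^az+O(r_j^a\delta_j)\qquad\text{on } I_j .
\]
Without the last term, the solution through $z(\tau_j)=\pm r_j$ is
\[
z^\circ(t)=\pm r_j(1+a\eps\sigma)^{(\ii-\eps)/(a\eps)},\qquad \sigma:=r_j^a(t-\tau_j).
\]
The Lipschitz constant of $|z|^az$ in the region concerned is $O(r_j^a)$. Gronwall's inequality thus gives $|z-z^\circ|\le C\delta_j$ on $I_j$.

Write $z_1^\circ:=\operatorname{Re}z^\circ=\pm r_j\chi(\sigma)$, $D:=d/dt$, and $P(s)=\sum_{l=l_0}^{l_1}c_ls^l$ with $c_{l_0}\ne0$. The function $\chi$ does not depend on $j$. It is analytic on $[0,\infty)$, equals $1$ at zero and tends to zero at infinity, so it is not a polynomial. Hence $\chi^{(l_0)}$ has no zeros on some compact subinterval of $[0,\sigma_0]$ of positive length. Moreover,
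\[
P(D)z_1^\circ=\pm r_j^{1+al_0}\big(c_{l_0}\chi^{(l_0)}(\sigma)+O(r_j^a)\big).
\]
For small $R_0$, there is consequently an interval $I'\subset I_j$ of length $c\,r_j^{-a}$ on which $P(D)z_1^\circ$ has constant sign and modulus at least $c\,r_j^{1+al_0}$.

Let $(t',t'+h)\subset I'$, with $h\le1$, contain no sampling instant. Fix a smooth function $\psi\ge0$ of integral $1$ with support in $(0,1)$, and put $\psi_h(t):=\psi((t-t')/h)$. Since $u$ is $P$-held, $\int u\,P(-D)\psi_h\,dt=0$. Using $z_1^\circ=u-\dot y+(z_1^\circ-z_1)$ and integrating by parts,
\begin{align*}
c\,r_j^{1+al_0}h&\le\Big|\int\psi_h\,P(D)z_1^\circ\,dt\Big|
=\Big|\int y\,DP(-D)\psi_h\,dt+\int(z_1^\circ-z_1)\,P(-D)\psi_h\,dt\Big|\\
&\le Ch^{-l_1-1}\Big(\int_{t'}^{t'+h}|y|\,dt+\delta_j\Big)\le Ch^{-l_1-1}\delta_j^{1/q}.
\end{align*}
The last step uses H\"older's inequality and Claim~\ref{clm:tiny}. Therefore $h^{l_1+2}\le Cr_j^{-1-al_0}\delta_j^{1/q}$. For small $R_0$, this gives $h\le\exp(-c\,r_j^{-p})<1$. So every open subinterval of $I'$ longer than $\exp(-c\,r_j^{-p})$ contains a sampling instant, and the claim follows. \mer

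It remains to show that quiet half-turns take up a fixed fraction of the time. Put $F_j:=r_j^{-a}$ and $\theta:=e^{-a\pi\eps}<1$. For $J>j_0$ let
\[
\Sigma_J:=\sum_{j=j_0}^{J}F_j,\qquad G_J:=\sum_{j_0\le j<J,\ j\text{ quiet}}F_j .
\]
By \eqref{eq:rj}, $F_{j+1}\le F_j/\theta$ for quiet $j$ and $F_{j+1}\le\theta F_j$ otherwise. Summing gives
\[
\Sigma_J\le F_{j_0}+\theta\Sigma_J+G_J/\theta .
\]
Also, $\tau_{j+1}-\tau_j\le\pi F_j/\theta$ by \eqref{eq:polar}. For $t\in[\tau_J,\tau_{J+1}]$, these bounds, Claim~\ref{clm:count} and $r_j\le R$ yield
\[
t\le\tau_{j_0}+C(F_{j_0}+G_J),\qquad \Nc(t)\ge c\exp(cR^{-p})\,G_J .
\]
Hence $\liminf\Nc(t)/t\ge c\exp(cR^{-p})$. After reducing $c$ and $R_0$, this is \eqref{eq:lower}.
\end{proof}

By Theorem~\ref{thm:lower}, if $T$ is small and $\liminf\Nc(t)/t\le1/T$, then every solution of \eqref{eq:bad} on $[0,\infty)$ under a $P$-held input, with $z(0)\ne0$, satisfies
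\[
\limsup_{t\to\infty}|x(t)|\ge c\big(\log(1/T)\big)^{-1/(a-b)} .
\]
Theorem~\ref{thm:upper} attains this order with a zero-order hold and a static law. For this plant, therefore, memory, knowledge of the sampling periods, event triggering and higher-order holds can improve only the constant. A more accurate discrete-time model cannot help either, because the obstruction lies in the exact model. The threshold itself can be stated as follows.

\begin{corollary}
\label{cor:thr}
Let $a,b\ge0$ and take unit weights.
\begin{enumerate}
\item Every plant of type $(a,b)$ admits a control law that makes its exact model SS-VSR if and only if $a\le b$.
\item Every $C^2$ plant satisfying i) and ii) of Definition~\ref{def:type} admits such a law if and only if $a\le1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:upper} and Remark~\ref{rem:type}. SS-VSR implies that, for a given initial state and a small constant period, $x_k\to0$. For the plants \eqref{eq:bad} and \eqref{eq:ex} below, this forces $x(t)\to0$. Indeed, on each sampling interval $y$ differs from the linear interpolant of its end values by at most $2T_k\sup|z_1|$, while $(z,w)$ obeys a locally Lipschitz equation driven only by $y$. The details are given in Lemma~\ref{lem:inter}. Necessity thus follows from Theorem~\ref{thm:lower} for item 1 and from Proposition~\ref{prop:ex} for item 2.
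\end{proof}

The following lemma is needed only because Definition~\ref{def:stab} places no bound on the control law.

\begin{lemma}
\label{lem:inter}
If a law $U(x,T)$ makes the exact model of a plant SS-VSR, and the plant is \eqref{eq:bad}, or \eqref{eq:ex} with $\vartheta=0$, then for each $x_0$ and each sufficiently small constant period $T$ we have $x(t)\to0$.
\end{lemma}
\begin{proof}
In both plants $\dot y=u-z_1$, and $\varrho_+:=\max\{|z|,|w|\}$ is to be controlled between samples. We first show that, while $|w|\le2$, the radius $r=|z|$ cannot increase beyond a fixed constant $r^*\ge 1$. This holds because $\dot r<0$ when $\eps r^2>w^2$ in \eqref{eq:bad}, and when $r>|w|$ in \eqref{eq:ex}. On the compact set $\{r\le r^*,|w|\le2\}$, the terms of the $(z,w)$ equations that do not contain $y$ are bounded by $L\varrho$, and by a constant $L'$. The term containing $y$ is nonnegative. Take $T\le\min\{1/(4L'),1/(8L),1\}$, small enough that $x_k\to0$, and take $k$ so large that $|x_k|,|x_{k+1}|<1/4$.

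We claim that the inputs $u_k$ are bounded for large $k$, or else $w$ reaches $1$ within a sampling interval; and that the latter is impossible if $T$ is small. Until $|w|$ reaches $1$, we have $r\le r^*$ and $\dot w\ge-L'$, so $w$ cannot reach $-1$ first. Suppose that $w$ reaches $1$. Then $\varrho\ge1$ at some time of the interval. Let $t'$ be the last time of the interval at which $Y:=\max\{r,w\}\ge1/2$. Since $\{w\ge0\}$ is forward invariant, we have $0\le w\le1/2$ and $r\le1/2$ on $[t',t_{k+1}]$. Hence $\dot Y\ge-L'$ there, and $Y(t_{k+1})\ge1/2-L'T\ge1/4$. This contradicts $|x_{k+1}|<1/4$.

Thus $|w|<1$ and $r\le r^*$ on $[t_k,t_{k+1}]$ for all large $k$. On this set $|\dot z|\le C|z|$, so $z(t)\to0$. Then $Tu_k=y(t_{k+1})-y(t_k)+\int_{t_k}^{t_{k+1}}z_1\,dt\to0$. Since $x_k\to0$ and $u_k\to0$, continuous dependence gives $x(t)\to0$.
\end{proof}

The sharpness in Corollary~\ref{cor:thr} refers to classes of plants: an individual plant with $a>b$ may still admit a zero residual. The law of Theorem~\ref{thm:upper} is defined through an optimization over trajectories and is in general discontinuous. We claim no robustness to state-measurement errors. For static feedback, such robustness is tied to the existence of a smooth control-Lyapunov function \cite{LS}, which the nonholonomic integrator lacks although it is of type $(0,0)$ for suitable weights.

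\section{Example}
\label{sec:example}

Let $a>1$ and $\vartheta\in\{0,1\}$. With $z$ and $\varrho$ as in \eqref{eq:bad}, consider
\begin{equation}
\label{eq:ex}
\begin{aligned}
\dot z&=\big(\ii+\vartheta y+\varrho^{a-2}(w^2-|z|^2)\big)z,\\
\dot w&=(\vartheta y-\varrho^a)w+y^2,\\
\dot y&=u-z_1 .
\end{aligned}
\end{equation}
This plant is $C^2$, and it is polynomial for $a=2$. Its linearization has the uncontrollable eigenvalues $0$ and $\pm\ii$, so no differentiable feedback stabilizes it exponentially.

\begin{proposition}
\label{prop:ex}
Take unit weights.
\begin{enumerate}
\item If $\vartheta=1$, then \eqref{eq:ex} is of type $(1,1)$. Hence some control law makes its exact model S-ISS-VSR with respect to actuation errors.
\item If $\vartheta=0$, then \eqref{eq:ex} is of type $(a,1)$. Under zero-order hold with any constant period, no solution with $z(0)\ne0$ and $w(0)>0$ converges to the origin.
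\end{enumerate}
\end{proposition}

\begin{proof}
Since $|z|^4+w^4\ge\varrho^4/2$, every solution satisfies
\begin{equation}
\label{eq:rho}
\dot\varrho\le\vartheta y\varrho-\tfrac12\varrho^{a+1}+y^2 .
\end{equation}
Under $u=z_1-y$ we have $y=y(0)e^{-t}$. Then \eqref{eq:rho} gives $\varrho\le e^{|y(0)|}(\varrho(0)+y(0)^2)$ and $\varrho\to0$. The closed loop is therefore globally asymptotically stable, and i) holds. Condition iii) holds with $b=1$ by Remark~\ref{rem:type}.

Let $\vartheta=1$ and $s:=|x_0|\le1$. Choose $u=z_1+\dot y$ so that
\[
y(t)=(y(0)+2s)e^{-t}-\frac{2s}{1+st}.
\]
Then $|y|,|\dot y|\le5s/(1+st)$, and $\exp\int_{t'}^ty\le e^3(1+st')^2/(1+st)^2$ for $t'\le t$. By \eqref{eq:rho},
\[
\varrho(t)\le e^3\,\frac{s+25s^2t}{(1+st)^2}\le25e^3\beta_1(s,t).
\]
This proves ii) with exponent $1$, and Theorem~\ref{thm:upper} applies.

Let $\vartheta=0$. Under $u=z_1-y$, the function $V:=\varrho+2|y|$ satisfies $\dot V\le-\frac12\varrho^{a+1}-|y|\le-cV^{a+1}$ near the origin. This proves ii) with exponent $a$.

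Now suppose that a solution with $z(0)\ne0$ and $w(0)>0$ converges to the origin under zero-order hold with period $T$. Put $r:=|z|$. Then $Z:=r^2w$ is positive, tends to zero, and satisfies
\[
\dot Z=r^2w\,\varrho^{a-2}(w^2-3r^2)+r^2y^2\ \ge\ -Cr^{a+3}+r^2y^2 .
\]
On $[t_k,t_{k+1}]$ we have $z(t)=z(t_k)e^{\ii(t-t_k)}(1+o(1))$, uniformly as $k\to\infty$. On this interval, $y$ is therefore the sum of an affine function of $t$, a sinusoid of frequency $1$ and amplitude $r(t_k)$, and a term $o(r(t_k))$. The sinusoids of frequency $1$ and amplitude $1$ form a compact subset of $L^2(0,T)$ that does not meet the subspace of affine functions. Hence $\int_{t_k}^{t_{k+1}}y^2dt\ge c\,r(t_k)^2$ for large $k$, with $c$ depending on $T$. Since $a>1$,
\[
Z(t_{k+1})-Z(t_k)\ge c\,r(t_k)^4-Cr(t_k)^{a+3}>0
\]
for all large $k$. This contradicts $Z\to0$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

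For globally asymptotically controllable plants of type $(a,b)$, the residual of sampled-data stabilization can be removed throughout the class exactly when $a\le b$. In that case the continuous-time convergence rate is retained under non-uniform sampling, and input-affine plants can be made S-ISS-VSR with respect to actuation errors. When $a>b$, the worst-case optimal residual is of order $(\log 1/T)^{-1/(a-b)}$. The necessary sampling rate can thus grow exponentially in a power of the inverse accuracy, even for a polynomial plant with a linear continuous-time stabilizer. For polynomial plants and unit weights, we have shown that the rate $1/t$ suffices and that $t^{-1/2}$ does not. Our counterexamples for the rates in between are $C^2$, and we do not know whether polynomial ones exist.

\appendix

\section{Proof of Lemma~\ref{lem:split}}
\label{app:split}

Let $\pi$ be the projection onto the quotient of $\R^n$ by the reachable subspace of $(A,B)$, and let $\bar A$ be the map that $A$ induces on the quotient. Fix $\xi\in\B(1)$. For small $s$, apply ii) to the initial state $\Delta_s\xi$ and rescale. This gives a solution $x^s$ of $\dot x=Ax+Bu+s^bN_s(x,u)$ with $x^s(0)=\xi$ and $[x^s(t)],[u(t)]\le C$ for all $t\ge0$.

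By iii) and $N_s(0,0)=0$, we have $\frac{d}{dt}\pi x^s=\bar A\pi x^s+O(s^b)$. For each fixed $t$, therefore, $\pi x^s(t)\to e^{\bar At}\pi\xi$ as $s\to0$. The limit belongs to the compact set $\pi\B(C)$. Since $\B(1)$ spans $\R^n$, $e^{\bar At}$ is bounded for $t\ge0$.

The quotient is consequently the direct sum of two invariant subspaces. On the first, $\bar A$ is Hurwitz. On the second, it is semisimple with imaginary spectrum, and hence has a skew-symmetric matrix $A_2$ in some basis. Let $w$ be the coordinates, in this basis, of the second component of $\pi x$. The subspace $\{w=0\}$ is $A$-invariant and contains the range of $B$, which gives the block form. The pair $(A_1,B_1)$ is stabilizable, because its uncontrollable eigenvalues are those of the Hurwitz part. Choose $K$ so that $A_1+B_1K$ is Hurwitz, and choose the coordinates $y$ so that $|y|^2$ is a strict Lyapunov function for this matrix. \hfill$\blacksquare$

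\section{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}

\emph{Constants.} Let $C_0\ge1$ bound the norms of $A_{12}$, $B_1$ and $K$, and take $\lambda=1$ if $n_1=0$. Define
\[
\rho_1:=\rho+\frac{6C_0^2\rho}{\lambda},\qquad \rho_2:=\rho+C_0(\rho_1+\rho),\qquad \bar\rho:=\rho_2+3\rho,
\]
and put $L:=L(\bar\rho)$ and $L':=3C_0L$. If $n_1>0$, let $\mu_0:=\min\{1,\lambda/(8L'),1/(2L\bar\rho)\}$. All states and inputs below have norm at most $\bar\rho$. On this set $g$ is bounded and Lipschitz, uniformly in $\mu\le1$. We require $c_0$ to be so small that solutions in this set move by at most $\epsilon/2$ during the time $c_0$. Two further requirements on $c_0$ appear below.

\emph{A weighted distance.} For $\zeta=(\zeta_y,\zeta_w)$ define
\[
\langle\zeta,\zeta'\rangle_\mu:=\mu\langle\zeta_y,\zeta'_y\rangle+\langle\zeta_w,\zeta'_w\rangle,\qquad Q(\zeta):=\langle\zeta,\zeta\rangle_\mu .
\]
For states $x,\xi$ and inputs $u,v$, put $\zeta:=x-\xi$, $\tilde N:=N(x,u)-N(\xi,v)$, and
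\[
G(x,u,\xi,v):=\mu^{-1}\langle\zeta,\,g(x,u)-g(\xi,v)\rangle_\mu .
\]
Along a pair of trajectories, $\frac{d}{dt}Q(\zeta)=2\mu G$. Since $A_2$ is skew-symmetric,
\[
G=\langle\zeta_y,\,A_1\zeta_y+A_{12}\zeta_w+B_1(u-v)\rangle+\mu\langle\zeta_y,\tilde N_y\rangle+\langle\zeta_w,\tilde N_w\rangle .
\]
In particular, \emph{$G$ is Lipschitz with a constant independent of $\mu$.} This is the purpose of the weight.

Suppose that
\begin{equation}
\label{eq:match}
|u-v-K\zeta_y|\le\frac{\lambda}{2C_0}|\zeta_y| .
\end{equation}
Then $|\tilde N|\le L'(|\zeta_y|+|\zeta_w|)$, and \eqref{eq:split} gives
\[
G\le-\tfrac\lambda2|\zeta_y|^2+C_0|\zeta_y||\zeta_w|+L'(\mu|\zeta_y|+|\zeta_w|)(|\zeta_y|+|\zeta_w|).
\]
We have $\mu L'\le\lambda/8$ unless $\zeta_y$ is absent. By Young's inequality, there is a constant $C_1>0$, independent of $\mu$, such that
\begin{equation}
\label{eq:G}
G(x,u,\xi,v)\le-\tfrac\lambda4|\zeta_y|^2+C_1Q(\zeta).
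\end{equation}

\emph{Definition of $\Omega$ and $H$.} Put $\Lambda:=2C_1+2$. Choose $\eta\in(0,\epsilon/2]$ with $\Lambda\eta^2\le\lambda\epsilon^2/2$, and put $\delta:=\eta^2e^{-\Lambda\mu\tau}$. A \emph{reference} is a pair $(\xi(\cdot),\theta)$ such that $\theta\in[0,\tau]$, $\xi(\cdot)$ is a trajectory of \eqref{eq:g} on $[0,\infty)$ with state and input bounded by $\rho$, and $|\xi(t)|\le\epsilon$ for $t\ge\theta$. If $(\xi(\cdot),\theta)$ is a reference, then so is its shift $(\xi(t+\cdot),(\theta-t)_+)$ for every $t\ge0$. Taking the infimum over all references, define
\[
W(x):=\inf e^{\Lambda\mu\theta}\big(Q(x-\xi(0))+\delta\big),
\]
and let
\[
\Omega:=\{x:\ W(x)\le\eta^2,\ |y|\le\rho_1+1\},\qquad H:=\mu^{-1}\log(W/\delta).
\]
By hypothesis, $X\subset\Omega$. On $\Omega$ we have $\delta\le W\le\eta^2$, so that $0\le H\le\Lambda\tau$. Also $|w|\le\rho+1$ on $\Omega$, and hence $|x|\le\bar\rho-1$.

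\emph{Definition of $\kappa$.} For each $x\in\Omega$, fix a minimizing sequence of references $(\xi^j,\theta_j)$ with $\xi^j(0)\to\xi$ and $\theta_j\to\theta$. Put $\zeta:=x-\xi$ and $Q_0:=Q(\zeta)+\delta$. Then
\[
Q_0\le e^{\Lambda\mu\theta}Q_0=W(x)\le\eta^2 .
\]
We choose $\kappa(x)$ so that
\begin{equation}
\label{eq:aim}
\text{\eqref{eq:G} holds with } u=\kappa(x)+e,\quad\text{for all } e\in\E\text{ and } |v|\le\rho .
\end{equation}
If $|y|>\rho_1$, let $\kappa(x):=Ky$. Then $|u-v-K\zeta_y|=|K\xi_y+e-v|\le3C_0\rho$ and $|\zeta_y|\ge\rho_1-\rho$. So \eqref{eq:match} holds, and \eqref{eq:aim} follows.

If $|y|\le\rho_1$, let $\kappa(x)$ minimize $\langle\zeta,g(x,u)\rangle_\mu$ over $|u|\le\rho_2+\rho$. Then
\[
\langle\zeta,g(x,\kappa(x)+e)\rangle_\mu\le\langle\zeta,g(x,u')\rangle_\mu\qquad\text{for all } e\in\E,\ |u'|\le\rho_2 .
\]
This is clear if $\E=\{0\}$. In the input-affine case, the minimized function has the form $\alpha+\langle l,u\rangle$. The left-hand side is then at most $\alpha-(\rho_2+\rho)|l|+\rho|l|$, and the right-hand side is at least $\alpha-\rho_2|l|$. Given $|v|\le\rho$, the input $u':=v+K\zeta_y$ satisfies $|u'|\le\rho_2$ and \eqref{eq:match}. This proves \eqref{eq:aim}.

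\emph{One step.} Let $x\in\Omega$ with $|x|\ge3\epsilon$, let $e\in\E$, and let $0\le t\le c_0e^{-\Lambda\mu\tau}$. We first show that $|y(t)|\le\rho_1+1$. This is clear if $|y|\le\rho_1$. Otherwise $\kappa(x)=Ky$ and $\mu|N|\le1$, so at the initial time
\[
\langle y,\dot y\rangle\le|y|\big(-\lambda\rho_1+C_0(\rho+1)+C_0\rho+1\big)\le-2 .
\]
Along the solution, $\langle y,\dot y\rangle$ is Lipschitz in time, uniformly in $\mu$. For small $c_0$ it therefore remains negative, and $|y(t)|\le|y|$.

Next we estimate $W(x(t))$. Let $v^j$ be the input of $\xi^j$. By \eqref{eq:aim} and the Lipschitz property of $G$, there is a constant $C_2>0$, independent of $\mu$ and $\tau$, such that for $0\le t'\le t$,
\[
G\big(x(t'),\kappa(x)+e,\xi^j(t'),v^j(t')\big)\le-\tfrac\lambda4|\zeta_y|^2+C_1Q_0+C_2\big(t+|\xi^j(0)-\xi|\big).
\]
Require $c_0\le\eta^2/(2C_2)$, so that $2C_2t\le\delta\le Q_0$. Integrate $\frac{d}{dt}Q=2\mu G$, use the shifted references in the definition of $W(x(t))$, and let $j\to\infty$. This gives
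\begin{equation}
\label{eq:W}
W(x(t))\le e^{\Lambda\mu(\theta-t)_+}\Big(Q_0+\mu t\big((\Lambda-1)Q_0-\tfrac\lambda2|\zeta_y|^2\big)\Big).
\end{equation}
If $\theta\ge t$, the right-hand side of \eqref{eq:W} is at most
\[
e^{\Lambda\mu(\theta-t)}e^{(\Lambda-1)\mu t}Q_0=e^{-\mu t}W(x).
\]
If $\theta<t$, then $|\xi^j(t)|\le\epsilon$ for large $j$, so that $|\xi|\le3\epsilon/2$ and $|\zeta|\ge3\epsilon/2$. Since $|\zeta_w|\le\eta\le\epsilon/2$, we obtain $|\zeta_y|\ge\epsilon$, and thus $\frac\lambda2|\zeta_y|^2\ge\Lambda\eta^2\ge\Lambda Q_0$. The right-hand side of \eqref{eq:W} is then at most $(1-\mu t)Q_0\le e^{-\mu t}W(x)$.

In both cases $W(x(t))\le e^{-\mu t}W(x)$. Therefore $x(t)\in\Omega$ and $H(x(t))\le H(x)-t$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{CLSS} F.H. Clarke, Yu.S. Ledyaev, E.D. Sontag, A.I. Subbotin, Asymptotic controllability implies feedback stabilization, IEEE Trans. Automat. Control 42 (1997) 1394--1407.

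\bibitem{NTK} D. Ne\v{s}i\'c, A.R. Teel, P.V. Kokotovi\'c, Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations, Systems Control Lett. 38 (1999) 259--270.

\bibitem{NT} D. Ne\v{s}i\'c, A.R. Teel, A framework for stabilization of nonlinear sampled-data systems based on their approximate discrete-time models, IEEE Trans. Automat. Control 49 (2004) 1103--1122.

\bibitem{VH19} A.J. Vallarella, H. Haimovich, State measurement error-to-state stability results based on approximate discrete-time models, IEEE Trans. Automat. Control 64 (2019); arXiv:1803.08970.

\bibitem{VH18} A.J. Vallarella, H. Haimovich, Characterization of semiglobal stability properties for discrete-time models of non-uniformly sampled nonlinear systems, Systems Control Lett. 122 (2018); arXiv:1807.10315.

\bibitem{Lin} W. Lin, When is a nonlinear system semiglobally asymptotically stabilizable by digital feedback?, IEEE Trans. Automat. Control 65 (2020).

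\bibitem{Pro} A.V. Proskurnikov, Does sample-time emulation preserve exponential stability?, in: Proc. 23rd ACM Int. Conf. on Hybrid Systems: Computation and Control, 2020.

\bibitem{VCH} A.J. Vallarella, P. Cardone, H. Haimovich, Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models, Automatica 131 (2021); arXiv:2007.14011.

\bibitem{VH22} A.J. Vallarella, H. Haimovich, On the stability of nonlinear sampled-data systems and their continuous-time limits, arXiv:2202.10549, 2022.

\bibitem{Gru99} L. Gr\"une, Stabilization by sampled and discrete feedback with positive sampling rate, in: Stability and Stabilization of Nonlinear Systems, Lecture Notes in Control and Information Sciences 246, Springer, 1999.

\bibitem{Gru00} L. Gr\"une, Homogeneous state feedback stabilization of homogeneous systems, SIAM J. Control Optim. 38 (2000) 1288--1308.

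\bibitem{KK} I. Karafyllis, C. Kravaris, Robust global stabilizability by means of sampled-data control with positive sampling rate, Internat. J. Control 82 (2009); arXiv:0711.3072.

\bibitem{PM} A.V. Proskurnikov, M. Mazo Jr., Lyapunov event-triggered stabilization with a known convergence rate, IEEE Trans. Automat. Control 65 (2020); arXiv:1803.08980.

\bibitem{Tsi} J. Tsinias, New results on sampled-data feedback stabilization for autonomous nonlinear systems, Systems Control Lett. 61 (2012); arXiv:1207.0907.

\bibitem{KS} N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, 1988.

\bibitem{MRS} M. Malisoff, L. Rifford, E.D. Sontag, Global asymptotic controllability implies input-to-state stabilization, SIAM J. Control Optim. 42 (2004) 2221--2238.

\bibitem{AB} F. Ancona, A. Bressan, Patchy vector fields and asymptotic stabilization, ESAIM Control Optim. Calc. Var. 4 (1999) 445--471.

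\bibitem{Nei} A.I. Neishtadt, Persistence of stability loss for dynamical bifurcations I, Differential Equations 23 (1987) 1385--1391.

\bibitem{BER} S.M. Baer, T. Erneux, J. Rinzel, The slow passage through a Hopf bifurcation: delay, memory effects, and resonance, SIAM J. Appl. Math. 49 (1989) 55--71.

\bibitem{BM} K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, J. Differential Equations 264 (2018) 3704--3774.

\bibitem{AS} F. Albertini, E.D. Sontag, Continuous control-Lyapunov functions for asymptotically controllable time-varying systems, Internat. J. Control 72 (1999) 1630--1641.

\bibitem{LS} Yu.S. Ledyaev, E.D. Sontag, A Lyapunov characterization of robust stabilization, Nonlinear Anal. 37 (1999) 813--840.

\end{thebibliography}

\end{document}
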